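# ON A SHORT ANALYSIS OF HAZAN'S ALGORITHM OVER SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Faybusovich's theorem on Hazan's algorithm for a convex, twice continuously differentiable function on the trace-one section of a symmetric cone. The error estimate, valid from the second iterate on, follows from the classical Frank-Wolfe recurrence. The rank estimate follows from a single identity with nonnegative terms.

**Key words.** Frank-Wolfe method, symmetric cones, Euclidean Jordan algebras, rank inequality

**AMS subject classifications.** 90C25, 17C99

**1. Introduction.** In [1] Hazan applied the Frank-Wolfe method [2] to positive semidefinite matrices of trace one. Faybusovich [3] carried the algorithm over to an arbitrary Euclidean Jordan algebra. For a smooth convex objective, the $k$-th iterate has rank at most $k$, and for $k\ge2$ its error is $O(1/k)$ plus the tolerance of the eigenvalue computation. In this note we obtain both conclusions, with the same steps and constants, from the spectral theorem and one textbook inequality, (2.3) below.

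The rank is the part that does not transfer directly from matrices, because an element of a Jordan algebra has no column space. The proof in [3] reduces to simple algebras, passes to a Peirce subalgebra, rescales by an automorphism of the cone and invokes the invariance of rank under automorphisms. Two other routes are available. Ito and Lourenço [4, Theorem 19] identify the rank with the Carathéodory number, after describing the faces of the cone by means of the Peirce decomposition. Gurvits [5] and Brändén [6, Proposition 3.2] obtain submodularity of rank for hyperbolic polynomials, using respectively the Helton-Vinnikov theorem and jump systems. We need none of these tools. If $z$ is a nonnegative combination of $n$ primitive idempotents, we simply write $n-\operatorname{rank}(z)$ as a sum of nonnegative terms. We have not found this identity in the Jordan-algebraic literature. Its matrix case is familiar (Remark 2).

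In the error estimate, the diameter lemma and the Lagrange duality argument of [3] are each replaced by one line, as one would do for matrices. What remains is the classical recurrence and its induction; see [7], [8, Theorem 3], and [9, Section 3.1] for the history. We do not claim to have shortened that step. The new ingredient is the proof of Lemma 1.

**2. Jordan-algebraic background.** Our reference is [10]. We use the following notation:

- $V$ is a finite-dimensional Euclidean Jordan algebra with product $x\circ y$ and unit $e$;
- $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $\|\cdot\|$ is the corresponding norm;
- $\bar\Omega$ is the closed convex cone of squares;
- $L(u)x=u\circ x$ and $P(u)=2L(u)^2-L(u^2)$;
- a primitive idempotent is an element $s$ with $s^2=s$ and $\operatorname{tr}(s)=1$, so that $s\in\bar\Omega$ and $\|s\|=1$.

Three standard facts are needed. First, the scalar product is associative [10, Proposition II.4.3]:

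$$\langle u\circ x,y\rangle=\langle u,x\circ y\rangle. \tag{2.1}$$

Second, every $x\in V$ has a spectral decomposition [10, Theorem III.1.2]

$$x=\sum_{j=1}^r\lambda_jg_j. \tag{2.2}$$

Here the $g_j$ are primitive idempotents with sum $e$, and $g_i\circ g_j=0$ for $i\ne j$. The real eigenvalues $\lambda_j$ are determined by $x$, and they are all nonnegative exactly when $x\in\bar\Omega$. The least one is denoted by $\lambda_{\min}(x)$, and the number of nonzero ones is $\operatorname{rank}(x)$.

Third, $\bar\Omega$ is self-dual, and $P(u)$ preserves it for invertible $u$ [10, Theorem III.2.1 and Proposition III.2.2]. Invertible elements are dense, so

$$\langle P(u)x,y\rangle\ge0\qquad\text{for all }u\in V,\ x,y\in\bar\Omega. \tag{2.3}$$

For $u=e$ this reads $\langle x,y\rangle\ge0$.

**3. Minimizing a convex function on the generalized simplex.** Consider the problem

$$f(x)\to\min,\qquad x\in\Delta=\{x\in\bar\Omega:\operatorname{tr}(x)=1\}. \tag{3.1}$$

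We assume that $f$ is convex on $\Delta$ and twice continuously differentiable near $\Delta$. Let $\Gamma\ge0$ bound its Hessian:

$$\langle H_f(x)v,v\rangle\le\Gamma\|v\|^2,\qquad x\in\Delta,\ v\in V.$$

Choose $\epsilon>0$ and a primitive idempotent $x_1$. At step $k\ge1$ the algorithm takes any primitive idempotent $s_k$ with

$$\langle\nabla f(x_k),s_k\rangle\le\lambda_{\min}(\nabla f(x_k))+\frac\epsilon4 \tag{3.2}$$

and puts

$$x_{k+1}=x_k+\alpha_k(s_k-x_k),\qquad\alpha_k=\min(1,2/k). \tag{3.3}$$

THEOREM 1. *Under these assumptions, let $x^*$ be a minimizer in (3.1). Then $x_k\in\Delta$ and $\operatorname{rank}(x_k)\le k$ for all $k\ge1$, and*

$$f(x_k)\le f(x^*)+\frac\epsilon4+\frac{4\Gamma}k\qquad\text{for all }k\ge2. \tag{3.4}$$

REMARK 1. *This is Theorem 1 of [3] together with the rank estimate in Remark 1 there. The constant $\Gamma(f)$ of [3], the largest eigenvalue of $H_f$ over $\Delta$, is an admissible $\Gamma$: convexity makes it nonnegative, apart from the trivial case in which $\Delta$ is one point. The statement in [3] includes $k=1$ and omits convexity, although the proof there uses convexity and yields only $k\ge2$. The Appendix shows that both corrections are necessary.*

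*Proof.* By (3.3), $x_k$ is a convex combination of the $k$ primitive idempotents $x_1,s_1,\dots,s_{k-1}$. Hence $x_k\in\Delta$, $\|x_k\|\le1$, and $\operatorname{rank}(x_k)\le k$ by Lemma 1 below.

Put $h_k=f(x_k)-f(x^*)-\epsilon/4$ and $c=\nabla f(x_k)$. Since $c-\lambda_{\min}(c)e\in\bar\Omega$ and $\operatorname{tr}(x^*)=1$, inequality (2.3) gives $\lambda_{\min}(c)\le\langle c,x^*\rangle$. By (3.2) and convexity,

$$\langle c,s_k-x_k\rangle\le\langle c,x^*-x_k\rangle+\frac\epsilon4\le-h_k.$$

Again by (2.3), $\|s_k-x_k\|^2\le\|s_k\|^2+\|x_k\|^2\le2$. Taylor's formula therefore gives

$$h_{k+1}\le(1-\alpha_k)h_k+\Gamma\alpha_k^2.$$

In particular $h_2\le\Gamma\le4\Gamma/2$. If $k\ge2$ and $h_k\le4\Gamma/k$, then $h_{k+1}\le4\Gamma(k-1)/k^2\le4\Gamma/(k+1)$. □

It remains to prove the lemma.

LEMMA 1. *Let $z=\sum_{i=1}^nw_is_i$, where $w_i\ge0$ and the $s_i$ are arbitrary primitive idempotents. Then $\operatorname{rank}(z)\le n$.*

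*Proof.* Take a spectral decomposition $z=\sum_j\lambda_jg_j$ and let $u=\sum_{\lambda_j\ne0}\lambda_j^{-1}g_j$. Then $P(u)z=u$, so

$$\langle P(u)z,z\rangle=\langle u,z\rangle=\operatorname{rank}(z).$$

The definition of $P$ gives $P(e-wu)=I-2wL(u)+w^2P(u)$, and (2.1) gives $\langle L(u)s_i,s_i\rangle=\langle u,s_i\rangle$. Consequently,

$$\begin{aligned}
&\sum_i\langle P(e-w_iu)s_i,s_i\rangle+\sum_{i\ne j}w_iw_j\langle P(u)s_i,s_j\rangle\\
&\qquad=n-2\langle u,z\rangle+\langle P(u)z,z\rangle=n-\operatorname{rank}(z).
\end{aligned} \tag{3.5}$$

Every term on the left is nonnegative by (2.3). □

REMARK 2. *For real symmetric matrices, write $s_i=v_iv_i^T$. The matrix $\Pi$ with entries $\sqrt{w_iw_j}\,v_i^Tuv_j$ is an orthogonal projection of the same rank as $z$, known in regression as the hat matrix [11]. In this case (3.5) is the familiar equality $\|I-\Pi\|_F^2=n-\operatorname{rank}(z)$. A general Jordan algebra has no vectors $v_i$ from which to form $\Pi$. However, the squared entries of $I-\Pi$ can be expressed through $P$ alone, and they are the terms of (3.5).*

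**4. Feasibility problem.** For completeness we derive the application given in [1] and [3], by the same smoothing. Let $m\ge2$, $b_i\in\mathbf R$ and $a_i\in V$ with $\|a_i\|\le1$. Consider the system

$$\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m,\qquad x\in\Delta. \tag{4.1}$$

Put $K=2\ln m/\epsilon$, and apply the algorithm to

$$f(x)=\frac1K\ln\sum_{i=1}^me^{K(\langle a_i,x\rangle-b_i)}.$$

PROPOSITION 1. *Let $k\ge\max(2,\,32\ln m/\epsilon^2)$. If $f(x_k)\le\epsilon$, then $x_k$ is a point of $\Delta$ of rank at most $k$ that violates no inequality in (4.1) by more than $\epsilon$. If $f(x_k)>\epsilon$, then (4.1) has no solution.*

*Proof.* Let $p_i$ be the probability weights proportional to $e^{K(\langle a_i,x\rangle-b_i)}$. Differentiating twice shows that $\langle H_f(x)v,v\rangle$ is $K$ times the variance of the numbers $\langle a_i,v\rangle$ under these weights. It therefore lies in $[0,K\|v\|^2]$. Theorem 1 applies with $\Gamma=K$ and gives $f(x_k)\le f(x^*)+\epsilon/2$. Moreover,

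$$0\le f(x)-\max_i(\langle a_i,x\rangle-b_i)\le\frac{\ln m}K=\frac\epsilon2.$$

The left inequality proves the first assertion. If (4.1) has a solution, the right inequality gives $f(x^*)\le\epsilon/2$, and hence $f(x_k)\le\epsilon$. □

**5. Appendix.** We first justify the corrections in Remark 1. Let $V=\mathbf R^2$ with the componentwise product, $x_1=(1,0)$ and $\epsilon=1$.

1. For $f(a,b)=a$ we have $\Gamma(f)=0$ and $f(x_1)-f(x^*)=1$. Thus (3.4) fails at $k=1$.
2. For the nonconvex function $f(a,b)=b-2b^2$ we again have $\Gamma(f)=0$. Since $\nabla f(x_1)=(0,1)$, the choice $s_k=x_1$ satisfies (3.2) at every step. Then $f(x_k)=0$ while $f(x^*)=-1$, so (3.4) fails for every $k$.

The general rank inequality, Theorem 2 of [3], was not needed above, but it now follows at once.

THEOREM 2. *If $x,y\in\bar\Omega$, then $\operatorname{rank}(x+y)\le\operatorname{rank}(x)+\operatorname{rank}(y)$.*

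*Proof.* Adding spectral decompositions of $x$ and $y$ expresses $x+y$ as a positive combination of $\operatorname{rank}(x)+\operatorname{rank}(y)$ primitive idempotents. Apply Lemma 1. □

**6. Concluding remarks.** For a convex, twice continuously differentiable objective, the analysis of Hazan's algorithm needs only (2.1)–(2.3). The single inequality (2.3) controls the linear subproblem, the length of a step and the rank of the iterates.

Finite dimension enters only through these three facts. They persist when $V$ is allowed finitely many spin-factor summands $\mathbf R\times W$ with $W$ a Hilbert space, a case discussed in [3]. Indeed, any finite set of elements then lies in a finite-dimensional Euclidean subalgebra with the same unit and trace. Theorem 1 therefore holds in that setting too, provided that a Hessian bound $\Gamma$ and a minimizer exist.
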